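# Polynomial-Time Identification of Tensor Networks on Unknown Graphs from Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor networks represent multilinear functions of many vectors with few parameters. We study how to learn such a network, together with its graph, from noisy evaluations at random Gaussian inputs. Under the standard injectivity assumption, we give a polynomial-time algorithm for every graph of bounded degree, including rings, grids and expanders. For $n$ vertices, with the local parameters and the signal-to-noise ratio fixed, $O(n\log n)$ examples determine the graph and the bond dimensions. With $O(n^3\epsilon^{-2}\log n)$ examples we recover the tensor to relative error $\epsilon$, up to a global scalar. For complex inputs the cost is also polynomial in the mode size and the condition number. For real inputs it is polynomial in the mode size for each fixed condition number. The algorithm finds the gauge symmetries of the network from moments of the logarithm of the label's magnitude. It never contracts the network, and its analysis needs no decay of correlations.

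## I. Introduction

A tensor network builds a high-order tensor from small cores placed at the vertices of a graph. Paths give tensor trains [1], cycles give tensor rings [2], and grids give projected entangled pair states [3]. In supervised learning, each core receives one feature vector and the network returns a scalar [4], [5]. Each example is therefore a rank-one measurement of the tensor. The graph determines what the model can express, and in practice it is chosen by heuristic search [6], [7]. Generalization bounds are known for arbitrary graphs [8], but they do not provide an efficient learner. This paper asks whether the graph and the cores can be recovered from random examples in polynomial time when the graph has cycles.

Existing guarantees restrict the graph or assume other forms of access. Tensor trains can be recovered under a restricted isometry property, which holds for dense Gaussian measurements [9]. For Gaussian rank-one measurements, the guarantee in [5] uses as many examples as the tensor has entries, and the worst-case bounds for point evaluations in [10] are also exponential in the order. The order of the modes of a train or ring can be found from chosen entries [11], and full-rank trains and rings can be reconstructed from black-box queries [12], [13]. The algorithms for general known graphs in [14], [15] have costs exponential in width parameters of the graph. Learning the graph from copies of a quantum state was posed in [15] and solved for trees, under a gap assumption, in [16]. To our knowledge, no polynomial-time guarantee from random examples was available for networks with cycles, even on a known grid.

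Our contributions are as follows. (i) We recover the graph, the bond dimensions and the cores of any well-conditioned injective network of bounded degree in polynomial time, using only the magnitudes of the labels. (ii) We show that the symmetries attached to the edges can be estimated without queries, by solving linear equations in low-degree moments. (iii) We allow additive Gaussian noise of any variance. The cost is polynomial in the inverse of a signal-to-noise ratio, and a polynomial dependence on this ratio is necessary.

Several ingredients come from earlier work. Reconstructing a polynomial from its Lie algebra of symmetries is due to Kayal [17] and underlies [12], [13], where the Lie algebra is computed by queries. The correspondence between bonds and matrix algebras is used in the uniqueness theorem of [18]. Logarithms of labels were used to learn monomials in [19], and Hermite moments of transformed labels are used for multi-index models [20]. Our excitation bound uses the conditional small-ball technique of [21]. Verifying it for Kronecker-structured vectors by conditioning and the Paley–Zygmund inequality is a technique used in [22].

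## II. Preliminaries and Problem Setup

*Notations:* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A standard Gaussian vector over $\mathbb F$ has $\mathbb E[uu^*]=I$, and is circularly symmetric when $\mathbb F=\mathbb C$. Over $\mathbb C$, the symbol $\partial$ is the holomorphic Wirtinger derivative. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $A^+$ for the pseudoinverse and $E_{ij}$ for matrix units. Tuples of matrices carry the Frobenius norm. For a polynomial $h$, $\|h\|_1$ is the sum of the absolute values of its coefficients.

### A. Tensor networks

Let $G$ be a simple graph on $n\ge2$ vertices with degrees at most $\Delta\ge1$. Each edge $e$ has a bond dimension $r_e\ge2$. Vertex $v$ carries the space $H_v=\bigotimes_{e\ni v}\mathbb F^{r_e}$, of dimension $d_v$, and a core $A_v\in\mathbb F^{m\times d_v}$, where $m\ge2$. The factors of $H_v$ are its *legs*. For a scale $\lambda>0$, the network represents

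$$
T=\lambda\Big(\bigotimes_v A_v\Big)\Omega,\qquad \Omega=\bigotimes_e\sum_{i=1}^{r_e}\mathbf e_i\otimes \mathbf e_i .
$$

We observe $N$ independent copies of $(u,|y|)$, where $u=(u_1,\dots,u_n)$ and

$$
y=f(u)+\sigma\xi,\qquad f(u)=(u_1\otimes\cdots\otimes u_n)^\top T. \tag{1}
$$

**Assumption 1.** The inputs $u_v\in\mathbb F^m$ and the noise $\xi\in\mathbb F$ are independent standard Gaussians, and $\sigma\ge0$.

**Assumption 2 (Injectivity [3]).** Each $A_v$ has full column rank and condition number at most $\kappa$, where $\kappa\ge2$.

Full column rank is generic when $m\ge d_v$. Gaussian cores with $m\ge 2d_v$ and $m\gtrsim\log n$ have $\kappa=O(1)$ with high probability. By adjusting $\lambda$, we take the singular values of every $A_v$ to lie in $[1,\kappa]$. The signal-to-noise ratio is

$$
\rho:=\mathbb E\frac{|f(u)|^2}{|f(u)|^2+\sigma^2},
$$

which equals $1$ in the noiseless case. The learner knows $\Delta$, $\kappa$ and $\rho$. A lower bound on $\rho$ can be used in its place.

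Contracting everything except vertex $s$ gives

$$
f(u)=u_s^\top\theta_s,\qquad \theta_s=A_sx_s, \tag{2}
$$

where the *environment* $x_s\in H_s$ depends only on the other inputs. Injectivity implies $T\neq0$, so $x_s\neq0$ almost surely.

### B. Gauge symmetries and logarithmic moments

We consider tuples $V=(V_1,\dots,V_n)$ of $m\times m$ matrices, with commutators taken componentwise. Let $P_s=A_sA_s^+$. For an operator $Z$ on $H_s$, put $\pi_s(Z)=A_sZA_s^+$. The map $\pi_s$ is an algebra isomorphism onto $\{K:K=P_sKP_s\}$, and it changes norms by a factor of at most $\kappa$. We write $Z^{(s)}$ for the tuple with $\pi_s(Z)$ at $s$ and zero elsewhere.

For an $r_e\times r_e$ matrix $B$, the operator $B_e$ acts as $B$ on leg $e$ and as the identity on the other legs. If $e=\{s,t\}$ is not an edge, we set $r_e=1$ and let $B_e$ act as a scalar.

**Definition 1 (Gauge algebra).** For a pair of distinct vertices $e=\{s,t\}$, let

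$$
\Gamma_{st}(B)=(B_e)^{(s)}-(B^\top_e)^{(t)},\qquad \mathfrak g_{st}=\{\Gamma_{st}(B):B\in\mathbb F^{r_e\times r_e}\}.
$$

Since $\dim\mathfrak g_{st}=r_e^2$, these spaces determine the graph and the bond dimensions.

Empirical moments of $y$ are poorly suited to finding them. Even for a real network with no edges, $\mathbb Ef^4=3^n(\mathbb Ef^2)^2$. We use $\log|y|^2$ instead. For a polynomial $h$ in $(u,\bar u)$, define

$$
\mathcal S_Vh=\sum_v\Big[(u_v^\top V_v\bar u_v-\operatorname{tr}V_v)\,h-u_v^\top V_v\,\partial_{u_v}h\Big],\qquad
L(V,h)=\mathbb E\big[\log|y|^2\;\mathcal S_Vh(u)\big]. \tag{3}
$$

The form $L$ is bilinear. Let $q=1+\lceil60\Delta\kappa^2\log\kappa\rceil$ and set

$$
(k,\ell)=\begin{cases}(4,\;2),&\mathbb F=\mathbb C,\\ (2q+4\Delta+4,\;\Delta+1),&\mathbb F=\mathbb R,\end{cases}
\qquad \Lambda=\frac{(mk)^k\kappa^\Delta}{\rho}. \tag{4}
$$

The test set $\mathcal H$ consists of the monomials of degree at most $k$ that involve at most $\ell$ vertices, including the constant $1$. We write $a\lesssim_\Lambda b$ if $a\le\Lambda^Cb$ for an absolute constant $C$.

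**Lemma 1.** Under Assumptions 1 and 2, the following hold.

(a) For $\Gamma\in\mathfrak g_{st}$ and all $V$ and $h$,
$$L(\Gamma,h)=0,\qquad L([\Gamma,V],h)=L(V,\mathcal S_\Gamma h).$$

(b) Suppose the only nonzero component of $V$ is $V_s=K$, and $h$ depends only on $u_s$. For fixed $\theta\ne0$, put $\psi_h(\theta)=\mathbb E[\log|u_s^\top\theta+\sigma\xi|^2\,h(u_s)]$. Then
$$L(V,h)=\mathbb E\big[\partial_\tau\psi_h(e^{\tau K}\theta_s)\big|_{\tau=0}\big].$$
With $\nu=\|\theta\|^2+\sigma^2$, we have:

- $\psi_1(\theta)=\log\nu+\text{const}$.
- Over $\mathbb C$, the polynomial $h=u_s^\top Q\bar u_s-\operatorname{tr}Q$ has $\psi_h(\theta)=\theta^*Q\theta/\nu$.
- Over $\mathbb R$, the monic Hermite polynomial $h=\mathrm{He}_\alpha$ with $|\alpha|=2i\ge2$ has $\psi_h(\theta)=(-1)^{i-1}2^i(i-1)!\,(\theta/\sqrt\nu)^\alpha$.

(c) Let $V$ be a matrix unit at one vertex, and let $h\in\mathcal H$. Then $|L(V,h)|\lesssim_\Lambda1$. If $y'$ is the label of an independent example, the variable
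$$(\log|y|^2-\log|y'|^2)\,\mathcal S_Vh(u)$$
has mean $L(V,h)$ and second absolute moment $\lesssim_\Lambda n$.

By part (a), gauge symmetries satisfy linear equations in $L$. By part (c), the coefficients of these equations can be estimated. This gives the following algorithm, whose steps are specified in Section III-C.

> **Algorithm 1: Tensor Network Identification**
>
> **Input:** $N$ examples $(u,|y|)$ and the parameters $\Delta,\kappa,\rho$.
>
> 1. Estimate $L(V,h)$ for every single-vertex matrix unit $V$ and every $h\in\mathcal H$. Obtain the projectors $P_s$ from $L(\cdot,1)$.
> 2. For each pair $s,t$, estimate the space of tuples supported on $\{s,t\}$ with $V_v=P_vV_vP_v$ and $L(V,h)=0$ for all $h\in\mathcal H$. If its dimension is $r^2>1$, declare an edge of bond dimension $r$.
> 3. On each edge, use a random element of this space to compute dual bases for the two legs.
> 4. At each vertex, multiply the resulting matrices to obtain the core.
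>
> **Output:** The graph, the bond dimensions and the cores $\hat A_v$.

## III. Tensor Network Identification

The main task is to show that the equations in Step 2 have no other solutions, even approximately. This requires the environment to stay away from the eigenvectors of any fixed traceless matrix. The inputs at the neighbors of a vertex already ensure this, whatever the rest of the network does. Let $\mathcal F_s$ be generated by the inputs at all vertices other than $s$ and its neighbors.

**Theorem 1 (Small-ball condition for environments).** Suppose Assumptions 1 and 2 hold. Fix $s$ and write $x=x_s$ and $d=d_s$. There is an $\mathcal F_s$-measurable $b>0$ such that, for every traceless operator $Z$ on $H_s$, almost surely

$$
\mathbb P\Big(\|x\|^2\le8(9\kappa)^{2\Delta}b^2,\ \ \|x\|^2\operatorname{dist}(Zx,\mathbb Fx)^2\ge\frac{b^4\|Z\|_F^2}{3\cdot2^\Delta d}\ \Big|\ \mathcal F_s\Big)\ge\frac{81^{-\Delta}}8. \tag{5}
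$$

The number $\rho_s=\mathbb E[b^2/(b^2+\sigma^2)]$ satisfies $\rho_s\ge\kappa^{-2\Delta-2}\rho$, and

$$
\mathbb E\frac{\operatorname{dist}(Zx,\mathbb Fx)^2}{\|x\|^2+\sigma^2}\ge\kappa^{-35\Delta}\,\frac{\rho_s\|Z\|_F^2}{d}. \tag{6}
$$

When $\mathbb F=\mathbb R$, we also have

$$
\mathbb E\frac{\|Zx\|^2}{\|x\|^2+\sigma^2}\le\kappa^{2\Delta}\,\frac{\rho_s\|Z\|_F^2}{d}. \tag{7}
$$

The next theorem turns this excitation into a conditioning bound.

**Theorem 2 (Moments determine the gauge algebras).** Suppose Assumptions 1 and 2 hold.

(i) The matrix $C_s=\mathbb E[\theta_s\theta_s^*/(\|\theta_s\|^2+\sigma^2)]$ has the same range as $A_s$, and its nonzero eigenvalues are $\gtrsim_\Lambda1$. If $V$ is supported at $s$, then $L(V,1)=c_{\mathbb F}\operatorname{tr}(V_sC_s)$, where $c_{\mathbb R}=2$ and $c_{\mathbb C}=1$.

(ii) For $s\ne t$ and any $V=Z^{(s)}+Z'^{(t)}$,
$$\operatorname{dist}(V,\mathfrak g_{st})\lesssim_\Lambda\max_{h\in\mathcal H}|L(V,h)|.$$

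Our main result is the following guarantee for Algorithm 1.

**Theorem 3 (Tensor network identification).** There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.

(i) If $N\ge\Lambda^Cn\log(n/\delta)$, Algorithm 1 returns $G$ and all bond dimensions exactly.

(ii) If $N\ge\Lambda^Cn^3\epsilon^{-2}\log(n/\delta)$, it also returns cores $\hat A_v\in\mathbb C^{m\times d_v}$ such that $\hat T=(\bigotimes_v\hat A_v)\Omega$ satisfies

$$
\min_{c\in\mathbb C}\|c\,\hat T-T\|_F\le\epsilon\|T\|_F. \tag{8}
$$

Up to logarithmic factors, the algorithm uses $\Lambda^CNn^{\ell+1}$ arithmetic operations.

Over $\mathbb C$, the sample size and running time are a fixed polynomial in $n$, $m$, $\kappa^\Delta$, $1/\rho$ and $1/\epsilon$. Over $\mathbb R$, they are polynomial in $n$, $m$, $1/\rho$ and $1/\epsilon$ for fixed $\Delta$ and $\kappa$. The exponent of $m$ is then $O(\Delta\kappa^2\log\kappa)$, while the exponent of $n$ does not depend on $\kappa$. No width parameter of $G$ appears, and the bond dimensions may grow with $m$.

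The scalar in (8) is not estimated. Its sign or phase is invisible in $|y|$, and fitting its modulus would call for evaluating the learned network. Because each $A_v^\top$ is onto, evaluating $f$ amounts to contracting an arbitrary closed network on $G$, which is #P-hard on grids [23]. Theorem 3 thus covers networks that are intractable to evaluate in the worst case.

The ratio $\rho$ compares the noise with a typical label, which can be much smaller than $\|T\|_F$. This dependence cannot be avoided. For $\sigma>0$, the squared Hellinger distance between one example from (1) and one example with $f=0$ is at most
$$\mathbb E[1-e^{-|f|^2/(4\sigma^2)}]\le2\rho.$$
Hence $\Omega(1/\rho)$ examples are needed even to distinguish the network from pure noise.

### A. Proof of Theorem 1

*Proof.* Condition on $\mathcal F_s$, and let $D\le\Delta$ be the degree of $s$. The vector $x$ is a multilinear function of the tensors $U_w=A_w^\top u_w$ at the $D$ neighbors $w$. These are independent Gaussians with covariances between $I$ and $\kappa^2I$. Applying a matrix to leg $\{s,w\}$ of $U_w$ applies the same matrix to that leg of $x$.

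Let $b^2$ be the sum of the squared moduli of the coefficients of this multilinear function. It is positive almost surely. It equals $\mathbb E\|x\|^2$ when the $U_w$ are replaced by standard Gaussians over either field. Replacing them one at a time gives

$$
\mathbb E[\|x\|^2\mid\mathcal F_s]\le\kappa^{2\Delta}b^2. \tag{9}
$$

Therefore $\mathbb E[|f|^2\mid\mathcal F_s]\le\kappa^{2\Delta+2}b^2$, and Jensen's inequality yields $\rho\le\kappa^{2\Delta+2}\rho_s$. If $D=0$, then $\|x\|=b$ and $Z=0$, so nothing remains to prove. Assume $D\ge1$.

*(a) Reduction to standard complex inputs:* By Lagrange's identity,

$$
Q(x):=\|x\|^2\operatorname{dist}(Zx,\mathbb Fx)^2=\sum_{i<j}|x_i(Zx)_j-x_j(Zx)_i|^2 .
$$

Each minor is a homogeneous polynomial of degree $2D$ in the $U_w$, with no conjugates.

A homogeneous polynomial $\sum_\alpha c_\alpha g^\alpha$ has second absolute moment $\sum_\alpha\alpha!\,|c_\alpha|^2$ under the standard complex Gaussian. Under the standard real Gaussian, the same sum is the squared norm of its top Hermite component. So passing from real to complex Gaussians with the same covariance cannot increase the second moment. In the complex case, diagonalizing a covariance $\Sigma\succeq I$ and using the same formula shows that replacing $\Sigma$ by $I$ cannot increase it either. Thus
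$$\mathbb EQ(x)\ge\mathbb EQ(x'),$$
where $x'$ is the environment produced by standard complex $U_w$.

*(b) Reduction to product vectors:* The law of $x'$ is invariant under a unitary map on each leg. Under this group, the tensor square of the complex space $\bigotimes_{e\ni s}\mathbb C^{r_e}$ splits into $2^D$ inequivalent irreducible subspaces, each symmetric or antisymmetric on every leg. By Schur's lemma, $M=\mathbb E(x'x'^*)^{\otimes2}$ is a nonnegative combination of their projectors. Hence
$$M\succeq\operatorname{tr}(MP)\,\frac{P}{\operatorname{tr}P},\qquad P=\bigotimes_{e\ni s}\frac{I+\mathrm{swap}_e}{2}.$$

Expand $P$ as in the product test of [24]. Each product of swaps contributes the expected trace of the square of a partial trace of $x'x'^*$, which is nonnegative. Keeping only the identity term gives
$$\operatorname{tr}(MP)\ge2^{-D}\mathbb E\|x'\|^4\ge2^{-\Delta}b^4.$$

We also have $P/\operatorname{tr}P=\mathbb E(zz^*)^{\otimes2}$, where $z=\bigotimes_e z_e$ and the $z_e$ are independent uniform complex unit vectors. Since $Q(x)$ is a positive semidefinite Hermitian form in $x\otimes x$, we obtain $\mathbb EQ(x')\ge2^{-\Delta}b^4\,\mathbb EQ(z)$.

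On a leg of dimension $r$,
$$\mathbb E|z_e^*Bz_e|^2=\frac{|\operatorname{tr}B|^2+\|B\|_F^2}{r(r+1)}.$$
This form has eigenvalue $1/r$ on the identity and at most $1/(3r)$ on traceless matrices. The tensor product of these forms is therefore at most $1/(3d)$ on traceless matrices. It follows that
$$\mathbb EQ(z)=\frac{\|Z\|_F^2}{d}-\mathbb E|z^*Zz|^2\ge\frac{2\|Z\|_F^2}{3d},$$
and so

$$
\mathbb E[Q(x)\mid\mathcal F_s]\ge\frac{2\,b^4\|Z\|_F^2}{3\cdot2^\Delta d}. \tag{10}
$$

*(c) The small-ball bound:* Gaussian hypercontractivity states that $\|p\|_{L^4}\le3^{j/2}\|p\|_{L^2}$ for a real polynomial $p$ of degree at most $j$ [25]. The variable $Q(x)$ is a sum of squares of real polynomials of degree at most $2\Delta$. By the triangle inequality, $\|Q(x)\|_{L^2}\le9^\Delta\,\mathbb EQ(x)$. The Paley–Zygmund inequality now gives
$$\mathbb P\big(Q(x)\ge\tfrac12\mathbb EQ(x)\big)\ge81^{-\Delta}/4.$$
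By (9) and Markov's inequality, $\|x\|^2>8(9\kappa)^{2\Delta}b^2$ has probability at most $81^{-\Delta}/8$. Together with (10), this proves (5).

The integrand in (6) is $Q(x)/(\|x\|^2(\|x\|^2+\sigma^2))$. Restricting it to the event in (5) and averaging over $\mathcal F_s$ proves (6), with the constant $[1536\,(2\cdot81^3\kappa^4)^\Delta]^{-1}\ge\kappa^{-35\Delta}$.

*(d) The upper bound:* For a real Gaussian vector $g\sim\mathcal N(0,\Sigma)$,

$$
\mathbb E\frac{gg^\top}{\|g\|^2+\sigma^2}=\int_0^\infty e^{-t\sigma^2}\det(I+2t\Sigma)^{-1/2}\,\Sigma(I+2t\Sigma)^{-1}\,dt .
$$

Suppose $\Sigma'\preceq\Sigma\preceq\kappa^2\Sigma'$. The determinant factor for $\Sigma$ is at most the one for $\Sigma'$. Operator monotonicity gives $\Sigma(I+2t\Sigma)^{-1}\preceq\kappa^2\Sigma'(I+2t\Sigma')^{-1}$. Thus the matrix above is at most $\kappa^2$ times its value for $\Sigma'$.

Given all inputs except $U_w$, the vector $x$ is a centered Gaussian. We may therefore replace the $U_w$ by standard real Gaussians one at a time, losing a factor $\kappa^2$ each time. The final law is invariant under orthogonal maps on each leg, so the resulting matrix is a multiple of $I$. By Jensen's inequality its trace is at most $b^2/(b^2+\sigma^2)$. This proves (7). ∎

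### B. Proof of Theorem 2

*Proof.* Fix $s$. Write $A=A_s$, $x=x_s$, $d=d_s$, $\theta=Ax$, $\mu=\|x\|^2+\sigma^2$ and $\nu=\|\theta\|^2+\sigma^2$. Then $\mu\le\nu\le\kappa^2\mu$.

*(a) The ranges:* The formula for $L(V,1)$ follows from Lemma 1(b). Suppose $d\ge2$, and let $v,v'\in H_s$ be orthogonal unit vectors. Applying (6) to $Z=v'v^*$ gives $\mathbb E[|v^*x|^2/\mu]\gtrsim_\Lambda1$. If $d=1$, this expectation equals $\rho_s$. Since $C_s=A\,\mathbb E[xx^*/\nu]\,A^*$, part (i) follows.

*(b) Two facts about commutators:* For a vertex set $W$, let $|V|_{W,j}$ be the maximum of $|L(V,h)|$ over monomials $h$ of degree at most $j$ in the inputs at $W$.

Let $w$ be a neighbor of $s$, and let $\Gamma=\Gamma_{sw}(B)$ with $\|B\|\le2$. The absolute values of the entries of $\Gamma$ sum to at most $4m^2\kappa$. If $h$ is a monomial of degree at most $j\le k-2$, then $\mathcal S_\Gamma h$ has degree at most $j+2$ and $\|\mathcal S_\Gamma h\|_1\le4km^2\kappa$. Lemma 1(a) gives

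$$
|[\Gamma,V]|_{W,j}\le4km^2\kappa\,|V|_{W\cup\{s,w\},\,j+2}. \tag{11}
$$

Note that $[\Gamma,Z^{(s)}]=[B_e,Z]^{(s)}$, where $e=\{s,w\}$.

Next, let $\mathcal E_e(Z)=r_e^{-1}\sum_{i,j}(E_{ij})_eZ(E_{ji})_e$. This is the orthogonal projection onto the operators that act as the identity on leg $e$. These projections commute, and
$$\mathcal E_e(Z)-Z=r_e^{-1}\sum_{i,j}[(E_{ij})_e,Z]\,(E_{ji})_e.$$
Since $\sum_{e\ni s}r_e\le m$, every set $J$ of legs satisfies

$$
\Big\|Z-\Big(\prod_{e\in J}\mathcal E_e\Big)Z\Big\|_F\le m\max_{e\in J,\;i,j}\big\|[(E_{ij})_e,Z]\big\|_F. \tag{12}
$$

Let $W_s=\{s\}$ over $\mathbb C$, and let $W_s$ consist of $s$ and its neighbors over $\mathbb R$. In steps (c)–(e) we prove that

$$
\|Z\|_F\lesssim_\Lambda|Z^{(s)}|_{W_s,\,k-2}\qquad\text{for every traceless }Z. \tag{13}
$$

*(c) Complex inputs:* Let $\|Z\|_F=1$, $K=\pi_s(Z)$ and $h=u_s^\top K^*\bar u_s-\operatorname{tr}K^*$. By Lemma 1(b),

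$$
L(Z^{(s)},h)=\mathbb E\Big[\frac{\|K\theta\|^2}{\nu}-\frac{|\theta^*K\theta|^2}{\nu^2}\Big]
\ge\mathbb E\frac{\operatorname{dist}(K\theta,\mathbb C\theta)^2}{\nu}
\ge\kappa^{-2}\,\mathbb E\frac{\operatorname{dist}(Zx,\mathbb Cx)^2}{\mu}.
$$

The right side is $\gtrsim_\Lambda1$ by (6). Since $h$ has degree $2$ and $\|h\|_1\lesssim_\Lambda1$, this proves (13).

*(d) Real inputs and symmetric $Z$:* Let $\|Z\|_F=1$. The quotient $x^\top Zx/\mu$ increases along the flow $x\mapsto e^{\tau Z}x$. The moments in Lemma 1(b) are normalized by $\nu$ rather than $\mu$, so we correct the denominator with a truncated geometric series. Put

$$
p(z)=(A^+z)^\top Z(A^+z)\sum_{i=0}^{q-1}\big(\|z\|^2-\|A^+z\|^2\big)^i .
$$

This polynomial is even, has no constant term, and has degree at most $2q$. The matrices of both quadratic forms have entries bounded by $1$, so $\|p\|_1\le qm^{2q}$. We have $\|\mathrm{He}_\alpha\|_1\le|\alpha|!$. Lemma 1(b) therefore provides a polynomial $h(u_s)$ of degree at most $2q$, with $\|h\|_1\lesssim_\Lambda1$, such that

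$$
\psi_h(Ax)=p(Ax/\sqrt\nu)=\frac{x^\top Zx}{\mu}(1-a^q),\qquad a:=1-\frac\mu\nu\in[0,1-\kappa^{-2}].
$$

Differentiate along $e^{\tau Z}x$ at $\tau=0$. Since $Z$ is symmetric,

$$
\frac{d}{d\tau}\frac{x^\top Zx}{\mu}=\frac{2\|Zx\|^2}{\mu}-\frac{2(x^\top Zx)^2}{\mu^2}\ge\frac{2\operatorname{dist}(Zx,\mathbb Rx)^2}{\mu}.
$$

We also have

$$
\frac{|x^\top Zx|}{\mu}\le\frac{\|Zx\|}{\sqrt\mu},\qquad
|\dot a|\le\frac{|\dot\mu|}{\mu}+\frac{|\dot\nu|}{\nu}\le\frac{4\kappa\|Zx\|}{\sqrt\mu}.
$$

Our choice of $q$ gives $a^{q-1}\le\kappa^{-60\Delta}$ and $q\le\kappa^{10\Delta}$. Hence $a^q\le1/2$ and $4\kappa qa^{q-1}\le\kappa^{-47\Delta}$. Using Lemma 1(b), (6) and (7),

$$
L(Z^{(s)},h)\ge\mathbb E\frac{\operatorname{dist}(Zx,\mathbb Rx)^2}{\mu}-\kappa^{-47\Delta}\,\mathbb E\frac{\|Zx\|^2}{\mu}
\ge(\kappa^{-35\Delta}-\kappa^{-45\Delta})\frac{\rho_s}{d}\gtrsim_\Lambda1 .
$$

Thus $\|Z\|_F\lesssim_\Lambda|Z^{(s)}|_{\{s\},2q}$ for every symmetric traceless $Z$.

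*(e) Real inputs and general $Z$:* An antisymmetric $Z$ generates a rotation, which may preserve the law of $x$. We detect it through the neighbors.

For $B=E_{ij}+E_{ji}$, the commutator $[B_e,Z]$ is symmetric and traceless. By (d) and (11),
$$\|[B_e,Z]\|_F\lesssim_\Lambda|Z^{(s)}|_{W_s,2q+2}.$$
This covers $E_{ii}$. For $i\ne j$ we have $E_{ij}=E_{ii}(E_{ij}+E_{ji})$, so the product rule extends the bound to all matrix units. Apply (12) with all legs. The projection of a traceless matrix is then zero, and we obtain $\|Z\|_F\lesssim_\Lambda|Z^{(s)}|_{W_s,2q+2}$ for antisymmetric $Z$.

For a general $Z$, its partial transpose on leg $e$ is

$$
\sum_{i,j}(E_{ij})_eZ(E_{ij})_e=Z-\frac12\sum_{i,j}\big[(E_{ij})_e,[(E_{ij})_e,Z]\big].
$$

Transposing every leg gives $Z^\top$. Using (11) twice for each leg,

$$
|(Z^\top)^{(s)}|_{W_s,2q+2}\le(km\kappa)^{O(\Delta)}\,|Z^{(s)}|_{W_s,\,2q+2+4\Delta}\lesssim_\Lambda|Z^{(s)}|_{W_s,\,k-2}.
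$$

The last step uses $k\ge\Delta$. Applying the symmetric and antisymmetric bounds to $(Z\pm Z^\top)/2$ proves (13).

*(f) Finalizing the proof:* Let $V=Z^{(s)}+Z'^{(t)}$, $e=\{s,t\}$ and $\eta=\max_{h\in\mathcal H}|L(V,h)|$. For an edge $e'=\{s,w\}$ with $w\ne t$,
$$[\Gamma_{sw}(E_{ij}),V]=[(E_{ij})_{e'},Z]^{(s)}.$$
This commutator is traceless, and $|W_s\cup\{w\}|\le\ell$. By (11) and (13), its norm is $\lesssim_\Lambda\eta$. By (12), $Z$ is within $\Lambda^{O(1)}\eta$ of an operator $B_e$. In the same way, $Z'$ is within $\Lambda^{O(1)}\eta$ of an operator $B'_e$.

It follows that $V+\Gamma_{st}(B'^\top)$ is within $\Lambda^{O(1)}\eta$ of $(B''_e)^{(s)}$, where $B''=B+B'^\top$. By Lemma 1(a) and (c),
$$\max_{h\in\mathcal H}|L((B''_e)^{(s)},h)|\lesssim_\Lambda\eta.$$

If $e$ is an edge, take commutators of $(B''_e)^{(s)}$ with $\Gamma_{st}(E_{ij})$ and use (11)–(13) once more. This shows that $B''$ is within $\Lambda^{O(1)}\eta$ of a scalar matrix $zI$. If $e$ is not an edge, $B''$ is already a scalar $z$. In both cases,
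$$c_{\mathbb F}|z|\operatorname{tr}C_s=|L((zI)^{(s)},1)|\lesssim_\Lambda\eta.$$
Part (i) gives $|z|\lesssim_\Lambda\eta$. Hence $\|V+\Gamma_{st}(B'^\top)\|_F\lesssim_\Lambda\eta$, which proves (ii). ∎

### C. Proof of Theorem 3

*Proof.* Let $\eta\le\Lambda^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. We call a computed object *accurate* if it is within $\Lambda^{O(1)}\eta$ of the exact object described.

We use the following standard perturbation facts [26]. Suppose a matrix has nonzero singular values $\gtrsim_\Lambda1$. Thresholding the singular values of an accurate estimate then gives its exact rank, and accurate projectors onto its kernel and range. If the matrix is invertible, the computed inverse is accurate. Finally, any orthonormal basis of an accurately computed subspace is accurate for some orthonormal basis of the exact subspace. The procedure below has a bounded number of stages, so all exponents of $\Lambda$ are absolute.

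*(a) Estimating the moments:* The median-of-means estimate from $M$ samples of variance $v$ has error $O(\sqrt{v\log(1/\delta')/M})$ with probability $1-\delta'$, provided $M\gtrsim\log(1/\delta')$ [27]. Pair up the examples, and apply this estimate to the real and imaginary parts of the variables in Lemma 1(c). There are at most $\Lambda^{O(1)}n^{\ell+1}$ such variables. All estimates have error at most $\eta$, with probability at least $1-\delta/2$, once

$$
N\ge\Lambda^{O(1)}\,n\,\eta^{-2}\log(n/\delta). \tag{14}
$$

Assume this event holds. By Theorem 2(i), we obtain each $P_s$ accurately.

*(b) Recovering the graph:* Fix $s\ne t$. On pairs $V=(V_s,V_t)$, consider the linear functionals $L(V,h)$ for $h\in\mathcal H$, together with the entries of $V_v-P_vV_vP_v$ for $v\in\{s,t\}$. Write them as $V\mapsto l_i^*V$ with $l_i\in\mathbb F^{2m^2}$. They have norms $\lesssim_\Lambda1$, vanish on $\mathfrak g_{st}$, and have accurate estimates $\hat l_i$.

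Applying Theorem 2(ii) to $(P_sV_sP_s,P_tV_tP_t)$ and using Lemma 1(c), we get
$$\max_i|l_i^*V|\ge\gamma\operatorname{dist}(V,\mathfrak g_{st}),\qquad\gamma=\Lambda^{-O(1)}.$$

To keep the errors from adding up over all $i$, we select a few functionals. Start with $M=(\gamma/2)^2I$. While some $i$ has $\hat l_i^*M^{-1}\hat l_i>1$, select it and add $\hat l_i\hat l_i^*$ to $M$. Each selection at least doubles $\det M$. After $j$ selections, $2^j\le(1+j\Lambda^{O(1)})^{2m^2}$, so $j\lesssim_\Lambda1$.

At termination, $\hat l_i\hat l_i^*\preceq M$ for every $i$. Let $\hat R$ have the selected $\hat l_i^*$ as its rows. Every unit $V\perp\mathfrak g_{st}$ satisfies
$$\|\hat RV\|^2\ge(3\gamma/4)^2-(\gamma/2)^2\ge\gamma^2/4.$$
Thus $\hat R$ is an accurate estimate of a matrix with kernel $\mathfrak g_{st}$ and nonzero singular values at least $\gamma/4$. We obtain $\dim\mathfrak g_{st}$ exactly, and its projector accurately. Taking $\eta=\Lambda^{-C_0}$ in (14) proves (i).

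*(c) Finding an element of corank one:* From here on we work over $\mathbb C$, extending scalars if necessary. Fix an edge $e=\{s,t\}$ and let $r=r_e$. Changing the sign of the second component of $\mathfrak g_{st}$ gives

$$
\mathcal A=\{\Pi(B):B\in\mathbb C^{r\times r}\},\qquad\Pi(B)=\big(\pi_s(B_e),\,\pi_t(B^\top_e)\big).
$$

Define the product $(K_1,K_1')(K_2,K_2')=(K_1K_2,K_2'K_1')$. Then $\Pi$ is an algebra isomorphism, and $\Pi(I)=(P_s,P_t)$. With $\omega^2=(d_s+d_t)/r\in[2,m]$,

$$
\kappa^{-1}\omega\|B\|_F\le\|\Pi(B)\|_F\le\kappa\omega\|B\|_F. \tag{15}
$$

We split $\mathcal A$ using a random element, a classical device [28]. Project a standard complex Gaussian onto $\mathcal A$ to obtain $\Pi(B)$. The matrix $B$ is Gaussian, with covariance between $\varsigma^2I$ and $\Lambda^{O(1)}I$ for some $\varsigma=\Lambda^{-O(1)}$. We claim that, with probability at least $1/2$,

$$
\|B\|\lesssim_\Lambda1\qquad\text{and}\qquad\inf_{z\in\mathbb C}\sigma_{r-1}(B-zI)\gtrsim_\Lambda1. \tag{16}
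$$

Here $\sigma_{r-1}$ is the second smallest singular value.

To prove the claim, write $B=B'+\varsigma W$, where $W$ is standard and independent of $B'$. Fix $z$, and suppose $\sigma_{r-1}(B-zI)\le2\tau$. Then some unit vector $v$ with $v_1=0$ has $\|(B-zI)v\|\le2\tau$. Hence some column $j\ne1$ lies within $2\sqrt r\tau$ of the span of the columns other than $1$ and $j$. That span has codimension at least two. Conditioning on $B'$ and on the other columns, and summing over $j$, bounds the probability by $r(4r\tau^2/\varsigma^2)^2$.

With probability at least $3/4$, we have $\|B\|\le R_0$ for some $R_0=\Lambda^{O(1)}$. Then only $|z|\le R_0+1$ matters. This disc has a $\tau$-net of size $O(R_0^2/\tau^2)$. The union bound over the net is $O(r^3R_0^2\tau^2/\varsigma^4)$, which is at most $1/4$ for a suitable $\tau=\Lambda^{-O(1)}$. This proves (16).

Compute an eigenvalue $z$ of left multiplication by the estimate of $\Pi(B)$, compressed to the estimate of $\mathcal A$. Its eigenvector and (15) show that $\sigma_r(B-zI)\lesssim_\Lambda\eta$. Deleting this singular value gives a matrix $B_0$ of rank $r-1$ with $\sigma_{r-1}(B_0)\gtrsim_\Lambda1$. Our estimate of $\Pi(B)-z\Pi(I)$ is accurate for $\Pi(B_0)$.

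The bounds on $\|B\|$ and $\sigma_{r-1}(B-zI)$ can be checked. Up to a factor $\kappa^2$, the singular values of left multiplication by $\Pi(B-zI)$ on $\mathcal A$ are those of $B-zI$, each repeated $r$ times. We redraw until the check passes. With probability at least $1-\delta/2$, $O(\log(n/\delta))$ draws suffice on every edge.

*(d) Dual bases on an edge:* Let $a,a'$ be unit vectors with $a^\top B_0=0$ and $B_0a'=0$. The subspaces
$$\{X\in\mathcal A:X\Pi(B_0)=0\},\qquad\{X\in\mathcal A:\Pi(B_0)X=0\}$$
are the images under $\Pi$ of $\{\alpha a^\top:\alpha\in\mathbb C^r\}$ and $\{a'\beta^\top:\beta\in\mathbb C^r\}$. They are kernels of maps whose nonzero singular values are $\gtrsim_\Lambda1$. We can therefore accurately compute orthonormal bases $X_i=\Pi(\alpha_ia^\top)$ and $X'_i=\Pi(a'\beta_i^\top)$. By (15), the matrices $[\alpha_1\cdots\alpha_r]$ and $[\beta_1\cdots\beta_r]$ have singular values in $[1/(\kappa\omega),\kappa/\omega]$.

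The products $X'_iX_j=(\beta_i^\top\alpha_j)\Pi(a'a^\top)$ are all parallel. Normalize the largest computed product, and take its inner product with each of them. This accurately gives a matrix $J$ with
$$J_{ij}=\zeta\,\beta_i^\top\alpha_j,\qquad|\zeta|=\|\Pi(a'a^\top)\|_F.$$
Both $J$ and $J^{-1}$ have norm $\lesssim_\Lambda1$. Replace $X'_i$ by
$$\sum_j(J^{-1})_{ij}X'_j=\Pi(\zeta^{-1}a'\tilde\beta_i^\top),$$
where $\tilde\beta_i^\top\alpha_j=\delta_{ij}$.

Keep the $s$-component of $X_i$ and the $t$-component of $X'_i$. At each endpoint $v$, we now have accurate estimates of matrices

$$
F_{v,e,i}=\pi_v\big((S_{v,e}\mathbf e_i\,a_{v,e}^\top)_e\big),\qquad i=1,\dots,r.
$$

Here $S_{s,e}=[\alpha_1\cdots\alpha_r]$ and $S_{t,e}=S_{s,e}^{-\top}$ have condition number at most $\kappa^2$, while $a_{s,e}=a$ and $a_{t,e}=a'/\zeta$. Each $F_{v,e,i}$ has norm $\gtrsim_\Lambda1$, so its relative error is $\lesssim_\Lambda\eta$.

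*(e) Finalizing the proof:* Let $S_v=\bigotimes_{e\ni v}S_{v,e}$ and $a_v=\bigotimes_{e\ni v}a_{v,e}$. For a multi-index $\mathbf i=(i_e)_{e\ni v}$,

$$
\prod_{e\ni v}F_{v,e,i_e}=(A_vS_v\mathbf e_{\mathbf i})\,(a_v^\top A_v^+). \tag{17}
$$

At an isolated vertex, the empty product is $P_v$.

Each factor in (17) has spectral norm at most $\kappa\|S_{v,e}\mathbf e_{i_e}\|\|a_{v,e}\|$. The product has norm at least $\kappa^{-1}\prod_e\|S_{v,e}\mathbf e_{i_e}\|\|a_{v,e}\|$. Multiplication therefore increases the relative error by a factor $O(\Delta\kappa^{\Delta+1})\lesssim_\Lambda1$.

Let $j$ index the largest column of the computed product for $\mathbf i=(1,\dots,1)$. The $j$-th entry $c_v$ of $a_v^\top A_v^+$ then satisfies $|c_v|\ge\|a_v^\top A_v^+\|/(2\sqrt m)$. Define column $\mathbf i$ of $\hat A_v$ to be column $j$ of the computed product (17).

Every column of $\hat A_v$ agrees with that of $c_vA_vS_v$ to relative error $\lesssim_\Lambda\eta$. The matrix $A_vS_v$ has full column rank and condition number at most $\kappa^{2\Delta+1}$. Consequently,

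$$
\hat A_v=c_v(I+R_v)A_vS_v,\qquad\|R_v\|\lesssim_\Lambda\eta .
$$

Since $S_{t,e}=S_{s,e}^{-\top}$ on every edge, $(\bigotimes_vS_v)\Omega=\Omega$. Thus $\hat T$ is a nonzero multiple of $\big(\bigotimes_v(I+R_v)\big)T$. Take $\eta=\epsilon\Lambda^{-C_0}/n$, so that $\|R_v\|\le\epsilon/(2n)$. The relative error in (8) is then at most $(1+\epsilon/(2n))^n-1\le\epsilon$, and (14) gives the sample size in (ii).

Step (a) costs $\Lambda^{O(1)}Nn^{\ell+1}$ operations. The other steps cost $\Lambda^{O(1)}n^{\ell+2}$ up to logarithmic factors, since eigenvalue and singular value computations are needed only to backward error $\eta$. As $N\ge n$, the stated running time follows. ∎

### D. Proof of Lemma 1

*Proof.* The label $y$ is a nonzero polynomial in Gaussian variables, so $\log|y|$ has all moments. Let $\varphi$ be the density of $u$, and put $\mathcal D_V=\sum_vu_v^\top V_v\partial_{u_v}$. Definition (3) can be written as

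$$
\mathcal S_Vh=-\varphi^{-1}\Big(\mathcal D_V+\sum_v\operatorname{tr}V_v\Big)(\varphi h). \tag{18}
$$

For any square-integrable $\Phi$, a change of variables gives

$$
\mathbb E[\Phi(u)\,\mathcal S_Vh(u)]=\partial_\tau\,\mathbb E\big[\Phi(e^{\tau V_1^\top}u_1,\dots,e^{\tau V_n^\top}u_n)\,h(u)\big]\Big|_{\tau=0}. \tag{19}
$$

After the change of variables, the derivative falls only on $\varphi h$ and the Jacobian. The Cauchy–Schwarz inequality justifies differentiating under the integral.

*(a)* Take $\Phi(u)=\mathbb E_\xi\log|f(u)+\sigma\xi|^2$. The substitution in (19) replaces $T$ by $(\bigotimes_ve^{\tau V_v})T$. For $V=\Gamma_{st}(B)$, it replaces $A_s$ by $A_se^{\tau B_e}$ and $A_t$ by $A_te^{-\tau B_e^\top}$. This leaves $T$ unchanged, so $L(\Gamma,h)=0$ for every $h$.

Next, $[\mathcal D_\Gamma,\mathcal D_V]=\mathcal D_{[\Gamma,V]}$, and commutators are traceless. By (18),
$$\mathcal S_{[\Gamma,V]}=\mathcal S_V\mathcal S_\Gamma-\mathcal S_\Gamma\mathcal S_V.$$
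Hence $L([\Gamma,V],h)=L(V,\mathcal S_\Gamma h)-L(\Gamma,\mathcal S_Vh)=L(V,\mathcal S_\Gamma h)$.

*(b)* The first identity is (19), applied conditionally on the inputs other than $u_s$. For fixed $\theta$, we have $u_s^\top\theta+\sigma\xi=\sqrt\nu\,g$ with $g$ standard Gaussian. This gives $\psi_1$. Over $\mathbb C$, the stated $h$ equals $\mathcal S_Q1$, so (19) gives
$$\psi_h(\theta)=\partial_\tau\log(\|e^{\tau Q}\theta\|^2+\sigma^2)\big|_{\tau=0}=\theta^*Q\theta/\nu.$$

Over $\mathbb R$, the Hermite generating function gives
$$\mathbb E[\mathrm{He}_\alpha(u_s)\mid g]=(\theta/\sqrt\nu)^\alpha\,\mathrm{He}_{|\alpha|}(g).$$
It remains to compute $\mathbb E[\log g^2\,\mathrm{He}_{2i}(g)]$. For $|\tau|<1$, the density of $\mathcal N(0,1+\tau)$ relative to $\mathcal N(0,1)$ has the $L^2$ expansion $\sum_i\tau^i\mathrm{He}_{2i}/(2^ii!)$. Under this law, the mean of $\log g^2$ increases by $\log(1+\tau)$. Comparing coefficients gives $(-1)^{i-1}2^i(i-1)!$.

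*(c)* By (2), for every vertex $v$,

$$
\log|y|^2=\log(\|\theta_v\|^2+\sigma^2)+\log|g_v|^2, \tag{20}
$$

where $g_v$ is standard Gaussian and the first term does not depend on $(u_v,\xi)$. The polynomial $\mathcal S_Vh$ has degree at most $k+2$ and $\|\mathcal S_Vh\|_1\le k+2$. Hence $\|\mathcal S_Vh\|_{L^4}\lesssim_\Lambda1$.

If $V$ is supported at $v$, then $\mathcal S_Vh$ has mean zero over $u_v$. By (20),
$$|L(V,h)|=\big|\mathbb E[\log|g_v|^2\,\mathcal S_Vh]\big|\lesssim_\Lambda1.$$
The zero mean also shows that subtracting $\log|y'|^2$ introduces no bias.

By (20) again, resampling one $u_v$, or resampling $\xi$, changes $\log|y|^2$ by $O(1)$ in $L^4$. The $n+1$ differences $D_i$ of its Doob martingale therefore have bounded $L^4$ norms. Burkholder's inequality, in the form $\|\sum_iD_i\|_{L^4}^2\le C\sum_i\|D_i\|_{L^4}^2$, gives
$$\big\|\log|y|^2-\log|y'|^2\big\|_{L^4}^2=O(n).$$
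The Cauchy–Schwarz inequality now yields the bound on the second moment. ∎

## IV. Conclusions

We showed that well-conditioned injective tensor networks of bounded degree can be identified from noisy Gaussian examples in polynomial time, up to a global scalar. The graph is learned from the data and may have arbitrary cycles. Logarithmic moments give linear equations for the gauge symmetries, and the randomness at neighboring vertices makes these equations well conditioned at every network size.

Several questions remain. For real inputs, we do not know whether the exponent of $m$ can be made independent of $\kappa$, and our procedure returns the cores in a complex gauge. We have not optimized the exponent of $\Lambda$ or the factor $n^3$. It would also be useful to treat non-Gaussian inputs, and networks that become injective only after vertices are grouped.
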